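# On a Complete Class of Bases for Thresholding Jumps and Dopplers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block thresholded wavelet estimators keep the minimax rate for smoothness $s$ when the target has many jumps, and also when it contains a Doppler $|x-x_0|^\beta\cos(|x-x_0|^{-\alpha})$ with $s<(2\beta+1)/(2\alpha)$. We ask whether another orthonormal basis can move this limit, and at what price. We work in periodic Gaussian white noise and allow any estimator that shrinks the empirical coefficients in a basis chosen before the data are seen. Applying cosine transforms to blocks of wavelet coefficients gives a one-parameter family of bases, which we prove to be a minimal complete class. Every fixed basis is matched or beaten by one member, in worst-case rate exponent, on jumps, cusps and two-sided Dopplers simultaneously. If $n^{\theta/(2s+1)}$ jumps must be tolerated, $0\le\theta<1$, and the basis may depend on $n$, then for $2\beta\ge\alpha$ the critical smoothness is exactly $(2-\theta)(2\beta+1)/(2\alpha)$. Thus the wavelet limit can be doubled, but no basis improves on it while tolerating as many jumps as wavelets do.

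**Key words and phrases:** Block thresholding, complete class, convergence rate, Doppler function, local cosine basis, uncertainty principle.

## 1. Introduction

Hall, Kerkyacharian and Picard (1999) found two striking tolerances of block thresholded wavelet estimators. The rate $n^{-2s/(2s+1)}$ for a function of smoothness $s$ survives the addition of $n^{\theta/(2s+1)}$ jumps, for any $\theta<1$. It also survives the addition of a Doppler $|x-x_0|^\beta\cos(|x-x_0|^{-\alpha})$, provided that the wavelet has high enough order and

$$s<(2\beta+1)/(2\alpha).\tag{1.1}$$

The first limit is essentially the best possible, since more jumps would bring too many free parameters. The second has no such explanation. A Doppler has only a few parameters, and does not change the minimax rate for any $s$. So is (1.1) a defect of wavelets, which a better basis would cure?

In this paper we show that the two tolerances are linked by an uncertainty principle. A basis can improve on (1.1), by a factor of at most two, but only by giving up jumps. We find the exact terms of the exchange, among all orthonormal bases and all shrinkage rules.

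Take for example $|x|^{1/2}\cos(1/x)$, at an unknown location. Wavelets estimate it at rate $n^{-2/3}$, and a jump at rate $n^{-1+\epsilon}$. One of our bases estimates both at rate $n^{-4/5}$, and no basis gives this Doppler a larger exponent than $4/5$. Any fixed basis that keeps the wavelet rate for jumps is held to the exponent $2/3$, and this is so at almost every location of the Doppler, not just the worst one.

Later work on block thresholding has refined block lengths, thresholds and constants within a wavelet basis; see Cai (1999) and Cai and Zhou (2009). The exponent in (1.1) reappears for variable-bandwidth kernel estimators in Example 4 of Duval and Schmisser (2024), where $\alpha=1$ and $\beta=0$. It is well known that oscillatory functions can be better served by other systems, such as the brushlets of Meyer and Coifman (1997), the chirplets of Candès (2002) and the wave atoms of Demanet and Ying (2007). Our bases are of the same kind as brushlets and wave atoms. What is new is the proof that, for these singularities, there is nothing better.

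The usual lower bounds over all bases, due to Kashin (1985) and Donoho (1993), embed a large hypercube in the function class. They cannot give our rates, because the translates of one function have logarithmic entropy. Kashin (2002) did treat a one-parameter family, the indicators of intervals, for which his lower bound on $m$-term approximation is exponentially small. Our argument is closer in spirit to the uncertainty principles of Maassen and Uffink (1988), Donoho and Stark (1989) and Elad and Bruckstein (2002). Those results constrain a signal, given two incoherent bases. Here we constrain a basis, given two families of translates.

Section 2 introduces the model, the bases and the estimators. Section 3 defines a class of singularities containing jumps, cusps and Dopplers. Section 4 states the main results, and Section 5 contains the proofs.

## 2. Model and Estimators

Let $\mathbb T=\mathbb R/\mathbb Z$. We observe

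$$dY(x)=g(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\mathbb T,\tag{2.1}$$

where $g\in L^2(\mathbb T)$ is real and $W$ is Brownian motion. Write $\|\cdot\|$ for the $L^2$ norm, $g_t=g(\cdot-t)$, and $c_\nu(g)=\int g(x)e^{-2\pi i\nu x}dx$.

Given a real orthonormal basis $\mathcal E=\{e_k\}$, put $Y_k=\int e_k\,dY$. A *shrinkage estimator* in $\mathcal E$ is any estimator of the form

$$\hat g=\sum_k\gamma_kY_ke_k,\qquad 0\le\gamma_k\le1,$$

where each $\gamma_k$ may depend on all the data. This covers hard and soft thresholding, block and tree rules of any shape, and positive-part James–Stein rules. Each such estimator satisfies

$$E\|\hat g-g\|^2\ge\tfrac17\rho_n(g),\qquad\text{where}\quad\rho_n(g)=\sum_k\min\{\langle g,e_k\rangle^2,n^{-1}\}\tag{2.2}$$

is the ideal risk of Donoho and Johnstone (1994). Indeed, if $\langle g,e_k\rangle\ge0$, then with probability greater than $1/7$ we have $Y_k\le\langle g,e_k\rangle-n^{-1/2}$. On that event $\gamma_kY_k$ errs by at least $\min\{\langle g,e_k\rangle,n^{-1/2}\}$. Negative coefficients are treated symmetrically. Note that $\rho_n^{1/2}$ is subadditive, that $\rho_n(g)\le\|g\|^2$, and that $\rho_n(Ag)\le A^2\rho_n(g)$ for $|A|\ge1$.

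Next we define our bases. Let $\psi$ be a real Meyer wavelet, whose Fourier transform $\Psi$ is infinitely differentiable and vanishes outside $\frac13\le|\xi|\le\frac43$. Its periodizations $\psi_{jm}$ have

$$c_\nu(\psi_{jm})=2^{-j/2}\Psi(\nu/2^j)e^{-2\pi i\nu m/2^j}.$$

For $j\ge0$ and $m$ taken modulo $2^j$, they form an orthonormal basis together with the constant function. Let $w\ge0$ be infinitely differentiable and supported in $[-\frac12,\frac32]$, with $w(x)=w(1-x)$, and with $w(x)^2+w(-x)^2=1$ for $|x|\le\frac12$.

At level $j$ choose a block length $l=l_j$, a power of two with $1\le l_j\le2^{j/2}$. Put $L=2^j/l$ and $x_m=(m+\frac12)/l$, and define

$$e_{jpq}=(2/l)^{1/2}\sum_{m\in\mathbb Z}w(x_m)\cos\{\pi(q+\tfrac12)x_m\}\,\psi_{j,pl+m},\qquad0\le p<L,\quad0\le q<l.\tag{2.3}$$

This applies the orthogonal discrete local cosine transform of Malvar and of Coifman and Meyer to each level; see Mallat (2009, Chapter 8). Hence the $e_{jpq}$ and the constant form an orthonormal basis. For $0\le\kappa\le\frac12$, let $\mathcal E_\kappa$ be the basis with $l_j=2^{\lfloor\kappa j\rfloor}$. Then $\mathcal E_0$ is the wavelet basis.

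We threshold in nested blocks. A *cell* at level $j$ is a nonempty intersection of the array of pairs $(p,q)$ with a dyadic square of side $1,2,4,\ldots$ or $L$. The cells of one level form a tree in which each node has at most four children. For a finite set $S$ of indices $(j,p,q)$, let $N(S)$ be the number of cells that meet $S$. Let $\widehat S$ minimize $16N(S)/n-\sum_{k\in S}Y_k^2$, and put

$$\tilde g=\int dY+\sum_{k\in\widehat S}Y_ke_k.\tag{2.4}$$

At each level $\widehat S$ is found by one pass of bottom-up pruning, as in Donoho (1997). We write $\tilde g_\kappa$ for (2.4) in the basis $\mathcal E_\kappa$.

## 3. The Class of Singularities, $\mathcal S$

Given $h>0$ and $0\le\delta<1$, let $\mathcal S(h,\delta)$ be the set of real $f\in L^2(\mathbb T)$ such that

$$c_\nu(f)=a_+(\nu)e^{ib\nu^\delta}+a_-(\nu)e^{-ib\nu^\delta},\qquad\nu\ge1,\tag{3.1}$$

where $a_\pm$ are smooth complex functions on $[\frac13,\infty)$ satisfying

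$$|a_\pm^{(r)}(\nu)|\le C_r\nu^{-h-1/2-r}\quad(r\ge0),\qquad\lim_{\nu\to\infty}\nu^{h+1/2}a_\pm(\nu)=d_\pm\ne0.$$

We require $b>0$ if $\delta>0$, and we take $b=0$ and $a_+=a_-$ if $\delta=0$. The union of these sets is $\mathcal S$, and its elements are called *singularities*. The index $h=h_f$ measures $L^2$ smoothness and $\delta=\delta_f$ measures oscillation. A rapidly decreasing error in (3.1) can be absorbed into $a_\pm$, since it extends to a Schwartz function.

Below, $\chi$ is a smooth even function, supported in $(-\frac12,\frac12)$ and equal to 1 near 0.

**Example 3.1.** *Jumps and cusps.* The sawtooth $J(x)=\frac12-x$, $0<x<1$, has $c_\nu(J)=(2\pi i\nu)^{-1}$, so $J\in\mathcal S(\frac12,0)$. If $\beta>0$ is not an even integer, the classical formula for the Fourier transform of $|x|^\beta$ shows that $\chi(x)|x|^\beta\in\mathcal S(\beta+\frac12,0)$.

**Example 3.2.** *Dopplers.* For $\alpha>0$ and $\beta\ge0$, let $f(x)=\chi(x)|x|^\beta\cos(|x|^{-\alpha})$.

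**Proposition 3.1.** *This Doppler lies in $\mathcal S(h,\delta)$, with*

$$h=\frac{2\beta+1}{2(\alpha+1)},\qquad\delta=\frac{\alpha}{\alpha+1}.$$

Thus $h/\delta$ is the limit in (1.1).

Roughly speaking, a singularity occupies $2^{\delta j}$ wavelet coefficients at level $j$. If these fill many blocks, then each block holds nearly a pure tone, which the cosine transform compresses. If they lie in one block, the transform spreads them over $l_j$ coordinates. The next result makes this precise.

**Proposition 3.2.** *Let $f\in\mathcal S(h,\delta)$ and $r\ge1$, and put $N_j=l_j+2^{\delta j}/l_j$. There is a constant $C$, not depending on $t$, $j$, $l_j$ or $X$, such that $\sum_{p,q}\langle f_t,e_{jpq}\rangle^2\le C2^{-2hj}$, and such that for each $X\ge1$ some set $S$ of indices at level $j$ satisfies*

$$N(S)\le C(XN_j+j),\qquad\sum_{(j,p,q)\notin S}\langle f_t,e_{jpq}\rangle^2\le CX^{-2r}2^{-2hj},$$

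*the sum being over level $j$.*

Our smooth functions form the Besov ball $\mathcal B_s$, defined by $|c_0(g)|\le1$ and $\sum_{|\nu|\ge\omega}|c_\nu(g)|^2\le\omega^{-2s}$ for all $\omega\ge1$. Its minimax rate is $n^{-2s/(2s+1)}$. For a finite list $\mathcal F$ of singularities, let $\mathcal G(s,\mathcal F)$ consist of the functions

$$g_0+\sum_{f\in\mathcal F}A_ff_{t_f},\qquad g_0\in\mathcal B_s,\quad|A_f|\le1,\quad t_f\in\mathbb T.$$

Finally, let $\mathcal P(\tau)$ be the set of step functions that are bounded by 1 and have at most $\tau$ jumps.

## 4. Main Results

For $f\in\mathcal S(h,\delta)$ and $0\le\kappa\le\frac12$, define the effective smoothness

$$s_\kappa(f)=\frac{h}{\max(\kappa,\delta-\kappa)}\in(0,\infty].$$

**Theorem 4.1.** *If $0<s<\infty$ and $s\le s_\kappa(f)$ for each $f\in\mathcal F$, then*

$$\sup_{g\in\mathcal G(s,\mathcal F)}E\|\tilde g_\kappa-g\|^2=O(n^{-2s/(2s+1)}).\tag{4.1}$$

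The estimator uses neither $s$ nor $\mathcal F$, and there is no logarithmic loss, even when $s=s_\kappa(f)$. Our main theorem is the converse.

**Theorem 4.2.** *Let $\mathcal E$ be any orthonormal basis of $L^2(\mathbb T)$, not depending on $n$. There exist a number $\kappa\in[0,\frac12]$ and a measurable function $\kappa(\cdot):\mathbb T\to[0,\frac12]$, depending only on $\mathcal E$, such that the following hold for every $f\in\mathcal S$ and every sequence $\hat g$ of shrinkage estimators in $\mathcal E$.*

*(a) If $s>s_\kappa(f)$ then, for all $t$ in a set of positive measure,*

$$\limsup_{n\to\infty}\ n^{2s/(2s+1)}E_{f_t}\|\hat g-f_t\|^2=\infty.\tag{4.2}$$

*(b) For almost every $t$, (4.2) holds for all $s>s_{\kappa(t)}(f)$.*

**Corollary 4.1.** *There is a fixed orthonormal basis in which some shrinkage estimator attains the minimax rate over $\mathcal G(s,\mathcal F)$ if and only if*

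$$s\max(\delta_f,\delta_g)\le h_f+h_g\quad\text{for all }f,g\in\mathcal F,\text{ including }f=g.\tag{4.3}$$

For one Doppler, (4.3) reads $s\le(2\beta+1)/\alpha$. Adding one jump imposes the further condition $s\le(2\beta+\alpha+2)/(2\alpha)$.

**Remark 4.1.** *A minimal complete class.* By Theorems 4.1 and 4.2(a), shrinkage in any fixed basis is matched or beaten in worst-case rate exponent, on all singularities at once, by one of the $\tilde g_\kappa$. No value of $\kappa$ can be omitted. If $\kappa<\kappa'$, then $\mathcal E_\kappa$ is strictly better for jumps, while $\mathcal E_{\kappa'}$ is strictly better for Dopplers with $\delta>\kappa+\kappa'$. (That the exponents in Theorem 4.1 are exact for $\mathcal E_\kappa$ follows from Corollary 4.1's underlying inequality (5.6), applied to a jump and a Doppler with $\delta>2\kappa$.) Part (b) says that even a basis that varies from place to place does no better, at almost every point, than some $\mathcal E_\kappa$.

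**Remark 4.2.** *The wavelet limit.* Suppose that shrinkage in $\mathcal E$ estimates $J_t$ at rate $O(n^{-1+\epsilon})$, for every $\epsilon>0$ and almost every $t$. Since $s_\kappa(J)=1/(2\kappa)$, part (b) forces $\kappa(t)=0$ almost everywhere. So every Doppler, at almost every location, obeys (4.2) for all $s>(2\beta+1)/(2\alpha)$.

We now let the number of jumps grow, and allow the basis to depend on $n$ and on the class. Fix $f\in\mathcal S(h,\delta)$ with $\delta>0$, and $0\le\theta<1$. Put

$$\mathcal G_n=\mathcal G(s,\{f\})+\mathcal P(n^{\theta/(2s+1)}).$$

**Theorem 4.3.** *(a) If shrinkage estimators in some sequence of orthonormal bases $\mathcal E^{(n)}$ satisfy $\sup_{g\in\mathcal G_n}E\|\hat g-g\|^2=O(n^{-2s/(2s+1)})$, then*

$$\delta s/h\le2\qquad\text{and}\qquad\delta\min(s/h,\,2s+\theta)\le2-\theta.\tag{4.4}$$

*(b) If both inequalities are strict, then the estimator (2.4) attains this rate, for block lengths depending on $n$, $s$, $\theta$, $h$ and $\delta$.*

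For a Doppler with $2\beta\ge\alpha$ we have $h\ge\frac12$, and (4.4) becomes

$$s\le(2-\theta)\,\frac{2\beta+1}{2\alpha}.$$

For every Doppler, if (4.4) holds for all $\theta<1$ then $s\le(2\beta+1)/(2\alpha)$, because $2h\ge1-\delta$. In this sense the two tolerances found by Hall, Kerkyacharian and Picard are jointly optimal among all bases.

**Remark 4.3.** *The obstruction is not one of information.* Consider the spaces spanned by the trigonometric functions of degree at most $n^{1/(2s+1)}$ and one translate of each $f\in\mathcal F$. By (3.1), $t\mapsto f_t$ is Hölder continuous in $L^2$, so a grid of locations of polynomial size suffices. Lemma 5.2 below, applied to these spaces, gives the rate (4.1) for every $s$.

**Remark 4.4.** *Regression on a grid.* For $h\ge\frac12$, Theorem 4.3(a) also holds for data $g(m/n)+\epsilon_m$ with standard normal errors, $n$ odd, shrinkage in any orthonormal basis of $\mathbb R^n$, and average squared error at the design points. The small change to the proof is given in Section 5. Our upper bounds are proved only for model (2.1).

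**Remark 4.5.** *Scope.* We do not settle equality in (4.4). The lower bounds do not cover bases selected from the data, or redundant systems. It also matters that the Doppler is two-sided. A one-sided Doppler has only one of the two terms in (3.1), and an orthogonal filter tuned to its phase maps it into $\mathcal S(h,0)$.

## 5. Proofs

We prove the lower bounds first. Constants $C$ and $c>0$ may change from line to line. We use van der Corput's test (Titchmarsh (1986, Theorem 5.9)): if $\lambda\le|\Theta''|\le C\lambda$ on an interval of length at most $Q$, then the sum of $e^{i\Theta(\nu)}$ over the integers in that interval is $O(Q\lambda^{1/2}+\lambda^{-1/2})$.

### The uncertainty inequality

Let $f\in\mathcal S(h,\delta)$ and $g\in\mathcal S(h',\delta')$, with $\delta\ge\delta'$ and $\delta>0$. Primes mark the quantities in (3.1) that belong to $g$. Fix an integer $r\ge\max(h,h')+2$ and a set $\mathcal T\subseteq\mathbb T$ of positive measure. For an integer $Q$, put $\Delta f=f-f_{1/(4Q)}$ and

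$$\mathcal T_Q=\{t:\ t+m/(4Q)\in\mathcal T\text{ for }0\le m\le r\}.$$

Given a basis $\{e_k\}$, integers $n,n'\ge1$ and a finite set $K$ of indices, define

$$R=\int_{\mathcal T_Q}\rho_n(\Delta^rf_t)\,dt,\qquad R'=\int_{\mathcal T_Q}\sum_{k\notin K}\min\{\langle\Delta^rg_t,e_k\rangle^2,1/n'\}\,dt.$$

**Lemma 5.1.** *There exist $c>0$ and $Q_0$, depending only on $f$, $g$, $r$ and $\mathcal T$, such that for all $Q\ge Q_0$, all orthonormal bases, and all $n$, $n'$ and $K$,*

$$Q^{-\delta}(nR)(n'R')+Q^{2h}R+Q^{2h'}R'+|K|/Q\ge c.\tag{5.1}$$

**Proof.** Put $F=Q^h\Delta^rf$ and $G=Q^{h'}\Delta^rg$. By (3.1), $|c_\nu(F)|\le CQ^h\min(1,|\nu|/Q)^r|\nu|^{-h-1/2}$ for $\nu\ne0$, and $c_0(F)=0$. The same holds for $G$, with $h'$. Hence

$$\|F\|+\|G\|\le C,\qquad\sup_\nu\{|c_\nu(F)|+|c_\nu(G)|\}\le CQ^{-1/2}.\tag{5.2}$$

Define

$$\Theta(\nu)=b\nu^\delta+b'\nu^{\delta'},\qquad D(v)=\sum_{Q<\nu\le2Q}e^{-i\Theta(\nu)+2\pi i\nu v},\qquad\Gamma(v)=\langle F_v,G\rangle.$$

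On $[Q,2Q]$ we have $-\Theta''\asymp Q^{\delta-2}$, so van der Corput's test gives $\|D\|_\infty\le CQ^{1-\delta/2}$. Also $\|D\|=Q^{1/2}$, and $\|\Gamma\|\le CQ^{-1/2}$ by (5.2). We shall bound

$$\Lambda=\int_{\mathcal T_Q}\int_{\mathcal T_Q}D(t-u)\langle F_t,G_u\rangle\,dt\,du$$

from both sides.

*Part (a): The integral over the whole circle.* Let $\Omega(y)=\{2\sin(\pi y/4)\}^{2r}y^{-h-h'-1}$, which is positive on $[1,2]$. By (3.1),

$$\int D\Gamma=\sum_{Q<\nu\le2Q}e^{-i\Theta(\nu)}c_\nu(F)\overline{c_\nu(G)}=\sum_{\sigma,\sigma'=\pm1}\frac{d_\sigma\overline{d'_{\sigma'}}}{Q}\sum_{Q<\nu\le2Q}\Omega(\nu/Q)\,e^{-i\{(1-\sigma)b\nu^\delta+(1+\sigma')b'\nu^{\delta'}\}}+o(1).$$

If the phase in braces is not identically zero, then van der Corput's test and summation by parts show that the inner sum is $o(Q)$. The phase vanishes for $(\sigma,\sigma')=(1,-1)$. It vanishes for $(1,1)$ only when $b'=0$, and then $d'_+=d'_-$. It vanishes in no other case. Therefore $\int D\Gamma\to\Lambda_0$, where $\Lambda_0$ is either $d_+\overline{d'_-}\int_1^2\Omega$ or twice that. In particular $\Lambda_0\ne0$.

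*Part (b): Localization.* We have $\Lambda=\int D(v)\Gamma(v)\,|\mathcal T_Q\cap(\mathcal T_Q+v)|\,dv$, and $\int|D\Gamma|\le C$. Since $\Theta'=O(Q^{\delta-1})$, Parseval's identity gives

$$\int|e^{2\pi iv}-1|^2|D(v)|^2dv\le2+CQ^{2\delta-1}=o(Q).$$

By the Cauchy–Schwarz inequality, the integral of $|D\Gamma|$ outside any fixed neighbourhood of 0 therefore tends to zero. Continuity of translation in $L^1$ gives $|\mathcal T\setminus\mathcal T_Q|\to0$ as $Q\to\infty$, and $|\mathcal T\cap(\mathcal T+v)|\to|\mathcal T|$ as $v\to0$. Hence

$$\Lambda\to|\mathcal T|\Lambda_0\ne0.\tag{5.3}$$

Note that $\Lambda$ does not involve the basis.

*Part (c): Expansion in the basis.* Let $\xi_k(t)=\langle F_t,e_k\rangle$ and $\eta_k(t)=\langle G_t,e_k\rangle$ on $\mathcal T_Q$, both being zero elsewhere. Then $\Lambda=\sum_k\mathcal D(\xi_k,\eta_k)$, where $\mathcal D(\xi,\eta)=\iint D(t-u)\xi(t)\eta(u)\,dt\,du$. The Fourier coefficients of $D$ are at most 1 in modulus, so

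$$|\mathcal D(\xi,\eta)|\le\min\{\|\xi\|\,\|\eta\|,\ CQ^{1-\delta/2}\|\xi\|_1\|\eta\|_1\}.\tag{5.4}$$

By (5.2),

$$\|\xi_k\|^2\le\sum_\nu|c_\nu(F)|^2|c_\nu(e_k)|^2\le C/Q,\qquad\sum_k\|\xi_k\|^2\le\|F\|^2\le C,\tag{5.5}$$

and likewise for $\eta_k$.

Let $T_k=\{t:|\xi_k(t)|>Q^hn^{-1/2}\}$. Let $U_k=\{t:|\eta_k(t)|>Q^{h'}n'^{-1/2}\}$ for $k\notin K$, and $U_k=\emptyset$ for $k\in K$. Write $\xi_k=\xi_k'+\xi_k''$ and $\eta_k=\eta_k'+\eta_k''$, where $\xi_k'$ and $\eta_k'$ are the restrictions to $T_k$ and $U_k$. The definitions of $R$ and $R'$, with (5.5) for $k\in K$, give

$$\sum|T_k|\le nR,\quad\sum|U_k|\le n'R',\quad\sum\|\xi_k''\|^2\le Q^{2h}R,\quad\sum\|\eta_k''\|^2\le Q^{2h'}R'+C|K|/Q.$$

Moreover $\|\xi_k'\|_1\le C(|T_k|/Q)^{1/2}$ and $\|\eta_k'\|_1\le C(|U_k|/Q)^{1/2}$. Now split

$$\mathcal D(\xi_k,\eta_k)=\mathcal D(\xi_k',\eta_k')+\mathcal D(\xi_k'',\eta_k)+\mathcal D(\xi_k',\eta_k'').$$

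Apply the second bound in (5.4) to the first term, and the first bound to the others. Summing over $k$ by the Cauchy–Schwarz inequality,

$$|\Lambda|\le C\big\{Q^{-\delta/2}(nR\,n'R')^{1/2}+(Q^{2h}R)^{1/2}+(Q^{2h'}R'+|K|/Q)^{1/2}\big\}.$$

Together with (5.3), this proves (5.1). ∎

### Proof of Theorem 4.2

For $f\in\mathcal S(h,\delta)$, define the measurable function

$$\mu(f,t)=\inf\{\mu>0:\ \rho_n(f_t)=O(n^{-2h/(2h+\mu)})\}\in[0,\infty].$$

By (2.2), relation (4.2) holds whenever $h/s<\mu(f,t)$. We claim that for all $f,g\in\mathcal S$,

$$\mu(f,t)+\mu(g,t)\ge\max(\delta_f,\delta_g)\quad\text{for almost every }t.\tag{5.6}$$

We may assume that $\delta=\delta_f\ge\delta_g$ and $\delta>0$; write $h'=h_g$. Suppose that (5.6) fails. Then there are rationals $\mu,\mu'>0$ with $\mu+\mu'<\delta$, a constant $C$, and a set $\mathcal T$ of positive measure on which, for all $n$,

$$\rho_n(f_t)\le Cn^{-2h/(2h+\mu)},\qquad\rho_n(g_t)\le Cn^{-2h'/(2h'+\mu')}.$$

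By subadditivity of $\rho_n^{1/2}$, the same bounds hold for $\Delta^rf_t$ and $\Delta^rg_t$ on $\mathcal T_Q$, with $4^rC$ in place of $C$. Choose $\lambda>1$ with $\lambda(\mu+\mu')<\delta$. Take $n=\lceil Q^{\lambda(2h+\mu)}\rceil$, $n'=\lceil Q^{\lambda(2h'+\mu')}\rceil$ and $K=\emptyset$. The left side of (5.1) is then

$$O\big(Q^{\lambda(\mu+\mu')-\delta}+Q^{2h(1-\lambda)}+Q^{2h'(1-\lambda)}\big),$$

which tends to zero. This contradiction proves (5.6).

Let $\kappa(\cdot)$ be the essential infimum of the functions $\min\{\frac12,\mu(g,\cdot)\}$, $g\in\mathcal S$. It is the pointwise infimum of a countable subfamily. Fix $f$. Almost everywhere $\mu(f,t)\ge\kappa(t)$. Where $\kappa(t)<\frac12$, applying (5.6) to the countable subfamily gives $\mu(f,t)\ge\delta_f-\kappa(t)$ almost everywhere. Where $\kappa(t)=\frac12$, we have $\kappa(t)>\delta_f-\kappa(t)$. Thus

$$\mu(f,t)\ge\max\{\kappa(t),\delta_f-\kappa(t)\}\quad\text{for almost every }t,$$

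which proves (b).

For (a), put $\mu^*(f)=\operatorname{ess\,sup}_t\mu(f,t)$ and $\kappa=\min\{\frac12,\inf_g\mu^*(g)\}$. By (5.6), $\mu^*(f)+\mu^*(g)\ge\delta_f$. The same two cases give $\mu^*(f)\ge\max(\kappa,\delta_f-\kappa)$, and (a) follows. ∎

### Proof of Theorem 4.3(a)

Put $M=n^{1/(2s+1)}$, so that $M/n=M^{-2s}$. By (2.2), $\rho_n\le CM/n$ on $\mathcal G_n$, and in particular at every $f_t$ and on $\mathcal P(M^\theta)$. We use Lemma 5.1 with $\mathcal T=\mathbb T$, $n'=n$ and $Q=\lfloor M^\lambda\rfloor$. Subadditivity gives $R\le CM^{-2s}$ and $nR\le CM$.

If $\delta s/h>2$, take $g=f$, $K=\emptyset$ and $2/\delta<\lambda<s/h$. Every term in (5.1) tends to zero, a contradiction. This proves the first inequality in (4.4), which implies the second when $\theta=0$.

Suppose that $\theta>0$ and that the second inequality fails. Choose $\lambda$ with

$$(2-\theta)/\delta<\lambda<\min(s/h,\,2s+\theta),$$

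and note that $\lambda>1$. Take $g=J$. Since $r\ge2$, the function $H=\Delta^rJ$ is a step function. It is bounded by $2^r$, has at most $r+1$ jumps, and is supported on an arc of length $r/(4Q)$. Put

$$\tau=\lfloor M^\theta/(r+1)\rfloor,\qquad Z=\sum_{m=1}^\tau\varepsilon_mH_{t_m},$$

where the $\varepsilon_m$ are random signs, the $t_m$ are uniform on $\mathbb T$, and all are independent.

The probability that some $m_0$ of the supporting arcs share a point is at most $\tau^{m_0}\{r/(2Q)\}^{m_0-1}$. Since $\lambda>1$, this is $O(\tau^{-2}n^{-1})$ for a large enough fixed $m_0$. Outside that event, $Z/(2^rm_0)\in\mathcal P(M^\theta)$. On it, $\rho_n(Z)\le4^r\tau^2$. Hence

$$E\rho_n(Z)\le CM/n.\tag{5.7}$$

Let $\zeta_1,\ldots,\zeta_\tau$ be independent, identically distributed and symmetric, and put $x=E\min(\zeta_1^2,1)$. Apply the Paley–Zygmund inequality conditionally on the $|\zeta_m|$, and then the bound $\min(\sum y_m,1)\ge1-\prod(1-y_m)$ for $y_m\in[0,1]$. This gives

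$$E\min\Big\{\Big(\sum\zeta_m\Big)^2,1\Big\}\ge cE\min\Big(\sum\zeta_m^2,1\Big)\ge c\{1-(1-x)^\tau\}\ge\tfrac c2\min(\tau x,1).$$

Apply this to each coefficient of $n^{1/2}Z$. With $x_k=\int\min\{n\langle H_t,e_k\rangle^2,1\}\,dt$, inequality (5.7) yields $\sum_k\min(\tau x_k,1)\le CM$. Take $K=\{k:\tau x_k\ge1\}$. Then

$$|K|\le CM,\qquad nR'=\sum_{k\notin K}x_k\le CM^{1-\theta}.$$

The left side of (5.1) is at most

$$C\big(Q^{-\delta}M^{2-\theta}+Q^{2h}M^{-2s}+QM^{-2s-\theta}+M/Q\big),$$

which tends to zero. This contradiction proves (4.4). ∎

To obtain Remark 4.4, let $I_n$ denote trigonometric interpolation at the design points. It identifies $\mathbb R^n$ isometrically with the trigonometric polynomials of degree less than $n/2$. After completing the basis, (2.2) holds with $\rho_n(I_ng)$ on the right. Now

$$\int\|f_t-I_nf_t\|^2dt=2\sum_{|\nu|>n/2}|c_\nu(f)|^2=O(n^{-1}),$$

and in the same way $E\|Z-I_nZ\|^2=O(\tau/n)$. Since $\rho_n(g)\le2\rho_n(I_ng)+2\|g-I_ng\|^2$, the bound on $R$ and (5.7) still hold. The proof uses nothing else about the model.

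### Proofs of Theorem 4.1, Corollary 4.1 and Theorem 4.3(b)

We need the following result of Birgé and Massart (2001); see Massart (2007, Theorem 4.2).

**Lemma 5.2.** *In model (2.1), let $V_m$ be countably many subspaces, of finite dimensions $D_m$. Let $x_m>0$ satisfy $\Sigma=\sum e^{-x_m}<\infty$, and let $\operatorname{pen}(m)\ge An^{-1}\{D_m^{1/2}+(2x_m)^{1/2}\}^2$ for some $A>1$. Then the penalized least squares estimator exists almost surely, and its risk is at most*

$$C(A)\Big[\inf_m\{\operatorname{dist}(g,V_m)^2+\operatorname{pen}(m)\}+(1+\Sigma)/n\Big].$$

Let $P_S$ be the projection onto the span of the constant and the $e_k$, $k\in S$. Take $x_S=3\{N(S)+1\}$ and $\operatorname{pen}(S)=16\{N(S)+1\}/n$. This penalty is large enough, because $|S|\le N(S)$ and $(1+\sqrt6)^2<16$.

A nonempty set at level $j$ is determined by the tree of cells that meet it. This tree has at least $j/2$ nodes, and there are at most $16^N$ such trees with $N$ nodes. Hence

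$$\Sigma\le\prod_{j\ge0}\Big\{1+\sum_{N\ge j/2}(16e^{-3})^N\Big\}<\infty.$$

So, uniformly in the block lengths,

$$E\|\tilde g-g\|^2\le C\inf_S\big[\|g-P_Sg\|^2+\{N(S)+1\}/n\big].\tag{5.8}$$

Again put $M=n^{1/(2s+1)}$. Taking unions of index sets, it suffices to find, for each summand of $g$, a set with $N(S)\le CM$ and squared error at most $CM^{-2s}$. For $g_0\in\mathcal B_s$, keep all levels with $2^j\le M$. A full level has at most $2^{j+1}$ cells, and the discarded levels involve only frequencies $|\nu|\ge M/3$, so this set will do.

*Theorem 4.1.* Let $f\in\mathcal F$ and $\mu=h/s$. By hypothesis $\mu\ge\max(\kappa,\delta-\kappa)$, so $N_j\le3\cdot2^{\mu j}$. Let $I$ be the largest integer with $2^{\mu I}\le M$. At each level $j\le I$, use Proposition 3.2 with $X=2^{\mu(I-j)/2}$ and $r>2h/\mu$. The union $S$ of the resulting sets has

$$N(S)\le C\sum_{j\le I}\big(2^{\mu(I+j)/2}+j\big)\le CM,$$

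$$\|f_t-P_Sf_t\|^2\le C\sum_{j\le I}2^{-r\mu(I-j)-2hj}+C2^{-2hI}\le CM^{-2s}.$$

This proves (4.1). ∎

*Corollary 4.1.* Suppose that the rate is attained in some basis. Theorem 4.2(a) gives a $\kappa$ with $s\kappa\le h_g$ and $s(\delta_f-\kappa)\le h_f$ for all $f,g\in\mathcal F$. Adding these gives (4.3). Conversely, under (4.3) the value $\kappa=\min(\frac12,\min_gh_g/s)$ satisfies the hypothesis of Theorem 4.1. ∎

*Theorem 4.3(b).* Put $u=s/h$ and $v=2s+\theta$. Choose $0<\epsilon<1-\theta$ with $\delta u\le2-2\epsilon$ and $\delta\min(u,v)\le2-\theta-2\epsilon$. Define

$$B_j=M^{1-\theta-\epsilon}\ \text{ if }2^j\le M^v,\qquad B_j=M^{1-\epsilon}\ \text{ otherwise},$$

and let $l_j$ be the largest power of two not exceeding $\min(2^{j/2},B_j)$. We apply Proposition 3.2 with $X=M^{\epsilon/2}$ and $r$ large.

For $f$, use the $O(\log M)$ levels with $2^j\le M^u$. There $2^{\delta j}/B_j\le M^{1-\epsilon}$, by the choice of $\epsilon$. If $2^{j/2}\le B_j$, then $2^{\delta j}/l_j\le2\cdot2^{j/2}\le2M^{1-\epsilon}$. So in either case $N_j\le3M^{1-\epsilon}$. Thus $N(S)=O(M)$, and the squared error is at most $C(X^{-2r}+M^{-2hu})\le CM^{-2s}$.

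A function $g_1\in\mathcal P(M^\theta)$ is a constant plus at most $M^\theta$ translates of $J$, with coefficients bounded by 2. For each translate, use the levels with $2^j\le M^v$, where $N_j\le2M^{1-\theta-\epsilon}$. The union of the sets has

$$N(S)\le CM^\theta\log M\,(M^{1-\theta-\epsilon/2}+\log M)=O(M).$$

The squared error at these levels is at most $CM^{2\theta}X^{-2r}\le CM^{-2s}$. Finally, $\|g_1-g_1(\cdot-y)\|^2\le4M^\theta|y|$. Averaging over $|y|\le1/\omega$ gives $\sum_{|\nu|\ge\omega}|c_\nu(g_1)|^2\le CM^\theta/\omega$. So the remaining levels contribute at most $CM^{\theta-v}=CM^{-2s}$. ∎

### Proof of Proposition 3.2

Put $\omega=2^j$, $\mathcal I=[\omega/3,4\omega/3]$ and $P=1+\omega^\delta/l^2$, so that $lP=N_j$. The functions at level $j$ have spectrum in $\pm\mathcal I$, and the first assertion follows from (3.1).

*Part (a): Frequency localization.* Write the cosine in (2.3) as two exponentials, and use (3.1). Then $\langle f_t,e_{jpq}\rangle$ is the real part of a sum of four terms, each a constant of modulus $\sqrt2$ times an expression

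$$T(p,q)=L^{-1/2}\sum_{\nu\in\mathcal I}a_\pm(\nu)U(\nu)\,e^{\pm ib\nu^\delta+2\pi i\nu(p/L-t)},$$

$$U(\nu)=\overline{\Psi(\nu/\omega)}\;l^{-1}\sum_mw(x_m)e^{2\pi im(\nu-z)/\omega}.$$

Here $z=z_q$ is the point of $[\omega/3,4\omega/3)$ congruent modulo $\omega$ to $(q+\frac12)L/2$, or to its negative, according to the term. It suffices to treat one term and take the union of the four sets obtained.

We claim that for all $k,k'\ge0$,

$$|U^{(k)}(\nu)|\le CL^{-k}(1+|\nu-z|/L)^{-k'},\qquad\nu\in\mathcal I.\tag{5.9}$$

Let $d$ be the distance from $\nu$ to $z+\omega\mathbb Z$. The sequence $(m/l)^kw(x_m)$ has $O(l)$ nonzero terms, and its differences of order $k'$ are $O(l^{-k'})$. Summation by parts shows that the $k$th derivative of the normalized sum in $U$ is $O\{L^{-k}(1+d/L)^{-k'}\}$. This gives (5.9) when $d=|\nu-z|$.

Otherwise $\nu$ is within $d$ of an endpoint of $\mathcal I$, where $\Psi(\cdot/\omega)$ vanishes to infinite order. That supplies an extra factor $O\{(d/\omega)^{k'}\}$, and so the bound $CL^{-k}(L/\omega)^{k'}$. Since $1+|\nu-z|/L\le2\omega/L$, (5.9) follows again.

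*Part (b): Spatial localization.* Write $\pm b\nu^\delta=\sigma_q\nu+\varphi(\nu)$, where $\sigma_q=\pm b\delta z_q^{\delta-1}$. Since $L^2\omega^{\delta-2}\le P$, on $\mathcal I$ we have

$$|\varphi'(\nu)|\le C(P/L)\,|\nu-z|/L,\qquad|\varphi^{(k)}(\nu)|\le C(P/L)^k\quad(k\ge2).$$

Let $V=a_\pm Ue^{i\varphi}$ on $\mathcal I$, and $V=0$ elsewhere. This function is smooth, and by (5.9),

$$|V^{(r)}(\nu)|\le C\omega^{-h-1/2}(P/L)^r(1+|\nu-z|/L)^{-2}.\tag{5.10}$$

With $y_q=L\{t-\sigma_q/(2\pi)\}$, we have

$$T(p,q)=L^{-1/2}\sum_{\nu\in\mathbb Z}V(\nu)e^{2\pi i\nu(p-y_q)/L}.$$

Multiplying by $(1-e^{2\pi i(p-y_q)/L})^r$ replaces $V$ by its $r$th backward difference, which also obeys the bound in (5.10). The absolute sum of that difference over any residue class modulo $L$ is at most $C\omega^{-h-1/2}(P/L)^r$.

Write $|x|_L$ for the distance from $x$ to $L\mathbb Z$, so that $|1-e^{2\pi ix/L}|\ge4|x|_L/L$. Parseval's identity on $\mathbb Z/L\mathbb Z$ gives

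$$\sum_{p=0}^{L-1}\big(|p-y_q|_L/P\big)^{2r}|T(p,q)|^2\le CL\omega^{-2h-1}.$$

Let $S=\{(p,q):|p-y_q|_L\le XP\}$. Summing over the $l$ values of $q$ shows that the sum of $|T(p,q)|^2$ outside $S$ is at most $CX^{-2r}\omega^{-2h}$.

*Part (c): Counting cells.* For all but at most one $q$ we have $|z_{q+1}-z_q|=L/2$, and hence $|y_{q+1}-y_q|\le CL^2\omega^{\delta-2}\le CP$. The cells of side $2^m$ lie in $\lceil l2^{-m}\rceil$ strips, each containing $\min(2^m,l)$ values of $q$. Within one strip, the values of $p$ that occur in $S$ lie in at most two arcs of length $CXP\min(2^m,l)$. So the number of these cells that meet $S$ is at most

$$C\lceil l2^{-m}\rceil\{XP\min(1,l2^{-m})+1\}\le C(XPl\,2^{-m}+1).$$

Summing over $0\le m\le\log_2L$ gives $N(S)\le C(XN_j+j)$. ∎

### Proof of Proposition 3.1

We have $c_\nu(f)=\operatorname{Re}(H_++H_-)$, where

$$H_\pm=\int_0^\infty\chi(x)x^\beta\exp\{i(x^{-\alpha}\pm2\pi\nu x)\}\,dx.$$

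Put $x_\nu=\{\alpha/(2\pi\nu)\}^{1/(\alpha+1)}$, $\lambda=x_\nu^{-\alpha}$ and $\phi_\pm(y)=y^{-\alpha}\pm\alpha y$. Then

$$H_\pm=x_\nu^{\beta+1}\int_0^\infty\chi(x_\nu y)\,y^\beta e^{i\lambda\phi_\pm(y)}\,dy.$$

The only stationary point is that of $\phi_+$ at $y=1$, and it is nondegenerate. Isolate it by a smooth cutoff $\chi_1$ of small support, equal to 1 near $y=1$.

In the remaining integrals $|\phi_\pm'|\ge c(1+y^{-\alpha-1})$, and each $(y\,d/dy)^k\chi(x_\nu y)$ is bounded uniformly in $\nu$. Every integration by parts therefore gains a factor $\lambda^{-1}\min(y^\alpha,y^{-1})$, with no boundary terms. So these integrals decrease faster than any power of $\nu$.

For large $\nu$, what is left is $x_\nu^{\beta+1}e^{i(1+\alpha)\lambda}A(\lambda)$, where

$$A(\lambda)=\int\chi_1(y)\,y^\beta e^{i\lambda\{\phi_+(y)-\phi_+(1)\}}dy.$$

By the method of stationary phase (Stein (1993, Chapter VIII, Proposition 3)), $A^{(k)}(\lambda)=O(\lambda^{-1/2-k})$ for all $k$, and $\lambda^{1/2}A(\lambda)$ has a nonzero limit. Now $\lambda=(2\pi\nu/\alpha)^\delta$, and $x_\nu^{\beta+1}\lambda^{-1/2}$ is a constant multiple of $\nu^{-h-1/2}$. Hence (3.1) holds with $b=(1+\alpha)(2\pi/\alpha)^\delta$ and $a_+=\overline{a_-}=\frac12x_\nu^{\beta+1}A(\lambda)$, up to a rapidly decreasing error. ∎
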